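# Discovering Action-Dependent Relevance under Unknown Logging: A Sharp Overlap Threshold for Uniform Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Atan, Tekin, Xu and van der Schaar showed how to discover, from logged data, which $R$ of $D$ context types determine the reward of an action. Their general guarantee needs at least $M^R$ instances when each type takes $M$ values. We ask how far this can be lowered. We assume i.i.d. instances, independent uniform contexts, $D\ge 2R$, bounded noisy rewards, a small constant mean-square relevance gap, and an unknown propensity in a fixed interval $[\alpha,\kappa\alpha]$. For fixed $D$ and $R$, order $M^{3R/4}$ instances suffice for every $\kappa$, and are necessary when $\kappa\ge480$. With a known propensity the optimal order is $M^{R/2}$. Between these extremes there is a sharp threshold. For every $R\ge2$, the optimal order is $M^{(3R-2)/4}$ when $1<\kappa<9$, and at least $M^{(3R-1)/4}$ when $\kappa>9$. The latter bound is attained when $R\ge3$ and $9<\kappa\le11$.

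## I. Introduction

A log of past decisions records which action was taken in which context and what reward followed. Usually only a few context types matter for a given action. Atan, Tekin, Xu and van der Schaar [1] formalized the problem of finding these types without knowing the logging policy, and proposed two algorithms based on sample means. The error bound for LEAR-CCT is vacuous until the action has been logged with all $M^R$ values of every $R$-tuple of types. The bound for LEAR-ICT needs all $M$ values of every type, and it needs each relevant type to have a marginal effect.

Naming the relevant types should be cheaper than estimating a whole table of rewards. The obstacle is the logging policy. Suppose that a treatment's effect depends on age, while physicians prescribe it according to both age and weight. Among treated patients, weight then predicts the outcome, even if age and weight are independent in the population. In a small dataset, the learner must detect this from the few patients whose contexts coincide.

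We measure this obstacle by the ratio $\kappa$ between the largest and smallest allowed propensity. For i.i.d. logs with uniform contexts, $D\ge2R$ and a small constant relevance gap, our contributions are as follows.

- We give an algorithm that needs $O(M^{3R/4}\log\binom DR)$ instances for every fixed $\kappa$. An explicit example shows that no algorithm improves the exponent when $\kappa\ge480$.
- We prove that for every $R\ge2$ the optimal exponent jumps at exactly $\kappa=9$.
- We show that at least three optimal exponents occur for every $R$. For $R=1$, the values $\kappa=2$, $10$ and $480$ give $1/2$, $2/3$ and $3/4$.
- For binary contexts and $D$ polynomial in $R$, we show that any fixed $\kappa>1$ raises the sample complexity from $2^{(1/2+o(1))R}$ to $2^{(3/4+o(1))R}$.

## II. Related Work

The closest result on feature selection is due to Beretta, Harms and Koch [2]. For noiseless labels, binary features and constant accuracy, they show that $\Theta\big(\sqrt{2^R\log\binom DR}+\log\binom DR\big)$ samples are optimal when the feature distribution is arbitrary. Thus biased sampling does not change their exponent. In contrast, we show that it does when the labels are noisy.

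Canonne, Diakonikolas, Kane and Stewart [3] show that testing conditional independence of two bits given an $n$-valued variable takes $\Theta(n^{6/7})$ samples at constant distance. We use their insight that three samples from a stratum can be uninformative while four are informative. Fourth-order U-statistics for that problem also appear in [4]. The lower bound of [3] relies on strata with very unequal masses. Bounded propensities exclude such strata here, and our question is how the answer depends on the bound.

The value of knowing the propensity goes back to Robins and Ritov [5]. Zeng, Balakrishnan, Han and Kennedy [6] show that estimating a treatment effect with an unknown propensity needs a nearly linear number of samples in the number of covariate values. Relevance discovery is polynomially cheaper in our setting, and its exponent depends on the overlap constant.

Our lower bounds use moment matching [7] and its convex duality [8]. The moments that we match are graph homomorphism densities [9].

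## III. Problem Formulation

The dataset consists of $N$ i.i.d. instances $(\boldsymbol x(n),a(n),y_{a(n)}(n))$, with contexts in $[M]^D$, $M\ge2$, and at least two actions. Given the context, the action is drawn independently of the rewards. Relevance is defined separately for each action, so we fix an action $a$ and write
$$\pi(\boldsymbol x)=\mathbb P(a(n)=a\mid\boldsymbol x),\qquad f(\boldsymbol x)=\mathbb E[y_a\mid\boldsymbol x].$$
Both the propensity $\pi$ and the mean reward $f$ are unknown.

**Definition 1.** *A set $\mathcal R(a)$ of types is relevant with gap $\Delta$ if $f$ depends only on $\boldsymbol x_{\mathcal R(a)}$ and $\mathbb E\operatorname{Var}(f\mid\boldsymbol x_{-d})\ge\Delta^2$ for every $d\in\mathcal R(a)$.*

Here $\boldsymbol x_{-d}$ omits type $d$. This mean-square gap differs from the range gap $\Delta_{\rm CCT}$ of [1]. Section V-D shows that our hard instances also have a constant range gap.

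## IV. Algorithm

### A. Assumptions

**Assumption 1.**

- **A1.** *Contexts are uniform on $[M]^D$ and rewards lie in $[-1,1]$.*
- **A2.** *$\pi(\boldsymbol x)\in[\alpha,\beta]$ for all $\boldsymbol x$, where $0<\alpha<\beta\le1$. We put $\kappa=\beta/\alpha$.*
- **A3.** *Some set $\mathcal R(a)$ of size $R\ge1$ is relevant with gap $\Delta\in(0,1]$, and $D\ge2R$.*

After rescaling the rewards, A1 implies all four assumptions of [1], including independence of the types. The learner may know $M,D,R,\alpha,\beta$ and $\Delta$.

### B. The Collision Tournament

The algorithm has a level $\ell\in\{1,2,3\}$. Let $S\ne T$ be sets of $R$ types. For four instances numbered $1,\dots,4$, let $E_\ell(S,T)$ be the event that all four contexts agree on $S\cap T$ and that the first $\ell$ of these conditions hold:

1. Contexts 1 and 3 agree on $S$.
2. Contexts 1 and 2 agree on $T$.
3. Contexts 2 and 4 agree on $S$.

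Let $\chi$ indicate that all four instances used action $a$, and let $y_1,\dots,y_4$ be their rewards. Define $U_\ell(S,T)$ as the average, over ordered quadruples of distinct instances, of
$$\chi\,(y_1-y_2)(y_3-y_4)\,\frac{\mathbf 1\{E_\ell(S,T)\}}{\mathbb P(E_\ell(S,T))}.\tag{1}$$
The denominator is known by A1.

**Step 1:** Split the dataset into $\Theta(\log(\binom DR/\delta))$ equal groups, where $\delta$ is the target error probability.

**Step 2:** Say that $S$ beats $T$ if $U_\ell(S,T)>U_\ell(T,S)$ in more than half of the groups.

**Step 3:** Output the set that beats all others, or an arbitrary set if there is none.

## V. Performance Analysis

### A. Error Metric and Notation

As in [1], $P_{\rm rel}(a)$ is the probability that the output differs from $\mathcal R(a)$. Let $N^*$ be the least $N$ for which some algorithm has $P_{\rm rel}(a)\le1/3$ on every problem satisfying A1–A3. Put
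$$\theta_1=\max\Big\{\frac R2,\frac{3R-2}4\Big\},\qquad \theta_2=\max\Big\{\frac{2R}3,\frac{3R-1}4\Big\},\qquad\theta_3=\frac{3R}4 .$$

A *table* consists of a finite probability space of rows $u$, a finite probability space of columns $v$, propensities $W(u,v)\in[\alpha,\beta]$, and mean rewards $f(u)$. With $u,v$ independent, define
$$F=Wf,\quad p=\mathbb E_vW,\quad q=\mathbb E_uW,\quad \phi=\mathbb E_vF=pf,\quad\psi=\mathbb E_uF,\quad w=\mathbb EW,\quad m=\mathbb EF.$$
A prime denotes evaluation at an independent row $u'$. We write $\Gamma=\mathbb E_v[W(u,v)W(u',v)]$.

### B. Upper Bounds

The first proposition limits how much signal the logging policy can transfer from the rows to the columns. Part (a) is the source of the constant 9.

**Proposition 1.** *Consider a table with $m=0$.*

*(a) $\mathbb E\psi^2\le\frac{\kappa-1}8\,\mathbb E\phi^2$.*

*(b) If $\kappa\le11$, then $\mathbb E[\Gamma(f-f')(\phi-\phi')]\ge\alpha^3\operatorname{Var}(f)/5$.*

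*Proof.* By homogeneity, take $W\in[1,\kappa]$.

(a) Let $P_u=W(u,\cdot)/p(u)$ and $g_u=P_u-r$, where $r=1/p(u)$. Then $0\le g_u\le(\kappa-1)r$ and $\mathbb E_vg_u=1-r$. Hence, in the $L^2$ norm on columns,
$$\|g_u\|^2\le(\kappa-1)r(1-r)\le(\kappa-1)/4.$$
Since $P_u-P_{u'}$ has mean zero and $g_ug_{u'}\ge0$,
$$\|P_u-P_{u'}\|^2=\operatorname{Var}_v(g_u-g_{u'})\le\|g_u\|^2+\|g_{u'}\|^2\le(\kappa-1)/2 .$$
For a unit vector $h$, the numbers $\langle P_u,h\rangle$ therefore lie in an interval of length $\sqrt{(\kappa-1)/2}$. Their variance is thus at most $(\kappa-1)/8$. As $\mathbb E\phi=0$, we have $\langle\psi,h\rangle=\operatorname{Cov}_u(\phi,\langle P_u,h\rangle)$. Cauchy–Schwarz gives (a).

(b) Fix two rows with $p\le p'$, and put $s=p^{-1/2}$ and $t=p'^{-1/2}$. Then $0.3\le t\le s\le1$ and $p+p'-1\le\Gamma\le11p$. Let $\Lambda=7.8-2s^2-2t^2$. We have
$$\Gamma(s+t)^2\ge(s^{-2}+t^{-2})(s+t)^2-(s+t)^2\ge8-2s^2-2t^2=\Lambda+0.2,$$
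$$\Gamma(s-t)^2\le11(1-t/s)^2\le11(1-t)^2\le5.6-2t^2\le\Lambda-0.2 .$$
Here $11(1-t)^2+2t^2\le5.6$ follows from convexity by checking $t=0.3$ and $t=1$. The two displays give $|\Lambda-\Gamma(s^2+t^2)|\le2\Gamma st-0.2$. Using $2st|\phi\phi'|\le s^2\phi^2+t^2\phi'^2$, we obtain
$$\begin{aligned}\Gamma(f-f')(\phi-\phi')+\Lambda\phi\phi'&=\Gamma(s^2\phi^2+t^2\phi'^2)+\big(\Lambda-\Gamma(s^2+t^2)\big)\phi\phi'\\&\ge\frac{0.1}{st}(s^2\phi^2+t^2\phi'^2)\ \ge\ 0.1(f^2+f'^2).\end{aligned}$$
This inequality is symmetric in the two rows. Moreover $\mathbb E[\Lambda\phi\phi']=0$, because $\Lambda$ is a function of $u$ plus a function of $u'$, and $\mathbb E\phi=0$. Taking expectations proves (b). □

**Theorem 1. (Relevance Error Bound)** *Assume A1–A3 and $\delta\le1/2$. Suppose that $\ell=1$ and $\kappa<9$, or $\ell=2$ and $\kappa\le11$, or $\ell=3$. There is $C=C(\alpha,\beta)$ such that the level-$\ell$ tournament has $P_{\rm rel}(a)\le\delta$ whenever*
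$$N\ge C\Delta^{-4}M^{\theta_\ell}\log\Big(\tbinom DR/\delta\Big).$$
*If $\pi$ is known, the same guarantee is achievable with $R/2$ in place of $\theta_\ell$.*

*Proof.* Let $S=\mathcal R(a)$, $T\ne S$ and $I=S\cap T$. Call a value of $\boldsymbol x_I$ a *cell*. Each cell defines a table with $u=\boldsymbol x_{S\setminus I}$, $v=\boldsymbol x_{T\setminus I}$ and $W=\mathbb E[\pi\mid\boldsymbol x_{S\cup T}]$.

*Means.* Expression (1) involves only reward differences within a cell. We may therefore subtract $m/w$ from $f$ in each cell and assume $m=0$.

For $\ell\ge2$ we have $\mathbb EU_\ell(T,S)=0$, because instances 1 and 2 then agree on $S$. Conditioning on the shared rows and columns shows that $\mathbb E[U_\ell(S,T)-U_\ell(T,S)]$ is the average over cells of
$$\begin{array}{lll}\ell=1:& w^2(\mathbb E\phi^2-\mathbb E\psi^2)&\ge\frac{9-\kappa}8\,\alpha^4\operatorname{Var}f,\\[2pt] \ell=2:& \frac w2\,\mathbb E[\Gamma(f-f')(\phi-\phi')]&\ge\frac1{10}\,\alpha^4\operatorname{Var}f,\\[2pt] \ell=3:& \mathbb E[\Gamma pp'(f-f')^2]&\ge2\alpha^4\operatorname{Var}f.\end{array}$$
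The first two inequalities use Proposition 1. Since $I$ omits a relevant type, the average of $\operatorname{Var}f$ over cells is at least $\Delta^2$.

*Variances.* Let $g=\mathbf 1_E/\mathbb P(E)$, where $E$ is $E_\ell(S,T)$ or $E_\ell(T,S)$. Let $J$ be a set of $j\ge1$ of the four positions. By uniformity, the conditional expectation of $g$ given the instances in $J$ is $\mathbf 1_{E_J}/\mathbb P(E_J)$. Here $E_J$ says that these instances share a cell and satisfy those conditions whose two positions lie in $J$. There are $e\le\min(\ell,j-1)$ such conditions, so
$$\mathbb E\big[\mathbb E[g\mid J]^2\big]=M^{|I|(j-1)+(R-|I|)e}\le M^{(R-1)(j-1)+e}\le M^{j\theta_\ell}.$$
Conditioning on the shared instances and applying Cauchy–Schwarz, two terms (1) that share $j$ instances have covariance at most $16M^{j\theta_\ell}$. In a group of size $n\ge8M^{\theta_\ell}$, a fraction $O(n^{-j})$ of pairs of terms share $j$ instances. Each statistic therefore has variance $O(M^{\theta_\ell}/n)$.

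Take $n\ge C'(\alpha,\beta)\Delta^{-4}M^{\theta_\ell}$. By Chebyshev's inequality, each group favors $S$ over $T$ with probability at least $3/4$. Hoeffding's inequality and a union bound over $T$ prove the first claim.

If $\pi$ is known, let $z=\mathbf 1\{\text{the action is }a\}\,y/\pi(\boldsymbol x)$ for each instance. Score a set $T$ by the average over pairs of $M^Rz_1z_2\mathbf 1\{\text{the contexts agree on }T\}$. This score has mean $\mathbb Ef^2-\mathbb E\operatorname{Var}(f\mid\boldsymbol x_T)$ and variance $O(\alpha^{-4}(1/n+M^R/n^2))$. The same tournament applies. □

### C. Lower Bounds

We first reduce the lower bounds to identities between finite tables. In this subsection all tables have $|f|\le1$.

A *graph* is a bipartite multigraph with row vertices and column vertices, none of them isolated. Its *excess* is the sum over vertices of the degree minus one.

Let $H$ be a graph whose edges are colored $W$ or $F$, and let $Q$ be a table. Assign an independent random row or column of $Q$ to each vertex. The *density* $t(H,Q)$ is the expected product of the edge colors evaluated at their endpoints. The transpose $Q^\top$ exchanges rows and columns in both $W$ and $F$.

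**Definition 2.** *A finitely supported distribution $\mu$ on tables balances a graph $G$ if $\mathbb E_\mu t(H,Q)=\mathbb E_\mu t(H,Q^\top)$ for every colored subgraph $H$ of $G$.*

Graphs of excess 0 are always balanced, since their densities are monomials in $w,m$. Multiplying all propensities by a constant preserves balance.

Fix $R$-sets $S,T$ with $|S\cap T|=i$, and define cells as before. The instances in a cell form its *cell graph*: each instance is an edge joining its value on $S\setminus T$ to its value on $T\setminus S$. By a union bound, a given graph with $j$ edges and excess $e$ occurs in some cell graph with probability at most
$$N^jM^{-i(j-1)-(R-i)e}.\tag{2}$$

**Proposition 2.** *Let $V=\mathbb E_\mu\operatorname{Var}f>0$. Suppose that $i=R-1\ge1$, or that $i=0$ and $\mu$ is a single table. Suppose also that, with probability at least $0.9$, $\mu$ balances all cell graphs formed by $N$ contexts. If $\Delta^2\le V/4$ and $M^R$ exceeds a constant depending only on $V$, then $N^*>N$.*

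*Proof.* Build a random problem as follows, independently in each cell. Draw a table from $\mu$. Assign an independent random row to each value of $\boldsymbol x_{S\setminus T}$, and an independent random column to each value of $\boldsymbol x_{T\setminus S}$. Log action $a$ with probability $W(u,v)$, with a $\pm1$ reward of mean $f(u)$. The other actions share the remaining probability equally and have reward zero. Build a second random problem by exchanging $S$ and $T$.

Given its row and column, an instance has outcome "another action", $+1$ or $-1$ with probabilities $1-W$, $(W+F)/2$ and $(W-F)/2$. Condition on all contexts. The probability of an outcome vector in a cell is then a linear combination of the numbers $\mathbb E_\mu t(H,Q)$, over colored subgraphs $H$ of the cell graph. In the second problem it is the same combination with $Q^\top$. Cells are independent, so the two laws of the dataset have total variation distance at most $0.1$.

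It remains to check the gap. For $d\in S$, let $\boldsymbol x'$ be $\boldsymbol x$ with coordinate $d$ resampled. Then
$$\mathbb E\operatorname{Var}(f\mid\boldsymbol x_{-d})=\tfrac12\mathbb E(f(\boldsymbol x)-f(\boldsymbol x'))^2 .$$
Over the first random problem, this quantity has expectation at least $(1-1/M)V\ge V/2$. It is a function of $b\ge M^{R/2}$ independent variables: the $M^R$ row assignments if $i=0$, and the $M^{R-1}$ cells otherwise. Each variable changes it by at most $4/b$. By McDiarmid's inequality, $S$ is relevant with gap $\Delta$ except with probability $Re^{-bV^2/128}$. This is below $0.05$ for large $M^R$. The same holds for $T$ in the second problem.

An algorithm with error at most $1/3$ would thus output $S$ with probability above $0.63$ in the first problem and below $0.37$ in the second. This contradicts the total variation bound. □

**Proposition 3.** *There is a single table with $\operatorname{Var}f>0$ that balances every tree with at most $k$ edges in each of these cases: $k=1$ with $W$ constant; $k=2$ and $\kappa\ge10$; $k=3$ and $\kappa\ge480$.*

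*Proof.* We construct tables with $W\ge1$, to be scaled by $\alpha$. For $k=1$, take $W\equiv1$ and let $f$ be a uniform sign.

*Two edges.* Take rows $+,-,0$ with masses $\frac49,\frac49,\frac19$ and $f=1,-1,0$. Take columns $+,-,0$ with masses $\frac19,\frac19,\frac79$. Set $W(+,+)=W(-,-)=10$ and $W(0,\cdot)=2+\sqrt{28}$, and set $W=1$ elsewhere. Then
$$\operatorname{Var}p=\operatorname{Var}q=\tfrac{224}{81},\qquad \mathbb Ep\phi=\mathbb Eq\psi=0,\qquad\mathbb E\phi^2=\mathbb E\psi^2=\tfrac{32}9 .$$
Since $\mathbb Ep=\mathbb Eq$, these are all the required identities.

*Three edges.* Rows and columns are pairs $(j,s)$, where $j\in\{1,2,3\}$ has law $\omega=(47,1,12)/60$ and $s$ is an independent uniform sign. Put
$$A=\begin{pmatrix}1&1&6\\1&1&246\\6&246&1\end{pmatrix},\qquad\nu=\frac{(41,7,0)}{48},\qquad\xi=\frac{(5383,617,0)}{6000}.$$
The numbers $p_j=\sum_l\omega_lA_{jl}$ are $2,50,9$. The numbers $r_j=\sum_l\omega_lA_{jl}p_l$ satisfy $r_1=13.2$ and $r_2=445.2$. For $j=1,2$ let
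$$f_j=\frac{\sqrt{\nu_j/\omega_j}}{p_j},\qquad B_j=\frac{\sqrt5\,\xi_j}{\omega_jf_j},$$
and let $f_3=B_3=0$. Define
$$f(j,s)=sf_j,\qquad W((j,s),(l,s'))=A_{jl}+ss'B_j\mathbf 1\{l=3\}.$$
Here $f_1,f_2<1$, $B_1=215.32/\sqrt{1927}<5$ and $B_2=617/\sqrt7<234$. Hence $W\in[1,480]$. Direct substitution gives
$$p(j,s)=q(j,s)=p_j,\qquad\phi(j,s)=s\sqrt{\nu_j/\omega_j},\qquad\psi(j,s)=s\sqrt5\,\mathbf 1\{j=3\}.$$

Flipping all signs preserves $W$ and negates $F$, so densities with an odd number of $F$-edges vanish. A tree with at most three edges is a star or a three-edge path. Stars with no $F$-edge match because $p$ and $q$ have the same law. Stars with two $F$-edges match because
$$\mathbb E\phi^2=1=\mathbb E\psi^2,\qquad\mathbb Ep\phi^2=\sum_j\nu_jp_j=9=\mathbb Eq\psi^2 .$$
Transposition reverses a three-edge path, so the colorings $WWW$ and $FWF$ match automatically. The remaining identity, for $FFW$ and $WFF$, is
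$$\mathbb E[\phi Fq]=\sum_j\nu_j\frac{r_j}{p_j}=6.936=\sum_j\xi_jp_j=\mathbb E[pF\psi].\qquad\square$$

When $R\ge2$, the logging policy can use different tables in different cells. This freedom turns Proposition 1(a) into an exact threshold.

Let $W_k$ be the following $8\times8$ matrix, with uniform rows and columns. Its entries are $1+k$ in rows 1–4 of column 1 and in rows 5–8 of column 2, and 1 elsewhere. Let $f_*=1$ on rows 1–4 and $f_*=-1$ on rows 5–8. The table $(W_k,f_*)$ has
$$w=1+\frac k8,\qquad m=\mathbb Ep\phi=\mathbb Eq\psi=0,\qquad\mathbb E\phi^2-\mathbb E\psi^2=\Big(1+\frac k8\Big)^2-\frac{k^2}{16}.\tag{3}$$
The last quantity is zero at $k=8$ and negative for $k>8$.

**Proposition 4.** *For every $\kappa>1$ there is a distribution $\mu$, depending only on $\alpha,\beta$, that has $\mathbb E_\mu\operatorname{Var}f>0$ and balances every graph with at most three edges. If $\kappa>9$, it can be chosen to balance also every graph of excess 1 with at most seven edges.*

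*Proof.* Use eight uniform rows and columns. Let $\mathcal Q$ be the open set of tables with $W\in(\alpha,\beta)^{8\times8}$ and $f\in(-\frac12,\frac12)^8$. Let $\Psi(Q)$ list the differences $t(H,Q)-t(H,Q^\top)$ over all colorings $H$ of the graphs in the statement. We claim:

> A linear functional $P$ of $\Psi$ that is nonnegative on $\mathcal Q$ vanishes on $\mathcal Q$.

Assume the claim. By the proper separation theorem, $0$ lies in the relative interior of $\operatorname{conv}\Psi(\mathcal Q)$. Let $Q_0$ be the table with $W\equiv\alpha$ and $f=f_*$. A polynomial that vanishes on $\mathcal Q$ vanishes identically, so $\Psi(Q_0)$ lies in the span of $\Psi(\mathcal Q)$. Hence $-\tau\Psi(Q_0)=\mathbb E_{\mu'}\Psi$ for some $\tau>0$ and some finitely supported $\mu'$ on $\mathcal Q$. Then $\mu=(\mu'+\tau\delta_{Q_0})/(1+\tau)$ has the required properties.

To prove the claim, write $F(u,v)=W(u,v)y_{uv}$ and regard $P$ as a polynomial in the two matrices $W,y$. It satisfies $P(W^\top,y^\top)=-P(W,y)$.

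For a constant matrix $y\equiv b\in(-\frac12,\frac12)$, both $P(W,b)$ and $P(W^\top,b)$ are nonnegative, so both vanish. Thus $f\equiv b$ is an interior minimum of $P$ over $f$, both for $W$ and for $W^\top$. Therefore
$$P(W,b)=0,\qquad\sum_v\frac{\partial P}{\partial y_{uv}}(W,b)=0\ \ \forall u,\qquad\sum_u\frac{\partial P}{\partial y_{uv}}(W,b)=0\ \ \forall v.\tag{4}$$
These are polynomial identities in $(W,b)$. They hold separately for the coefficient of each monomial in $W$.

*Degree at most three in $W$.* Consider a monomial $W_{e_1}\cdots W_{e_j}$ with $j\le3$. Its coefficient can be written as $h(y_{e_1},\dots,y_{e_j})$, where $h$ is affine in each argument and symmetric in arguments that correspond to the same entry.

The distinct entries among $e_1,\dots,e_j$ form a forest in the complete bipartite graph, since a cycle needs four edges. By (4), the partial derivatives attached to these entries sum to zero at each vertex. Removing leaves one at a time shows that they all vanish. By its symmetry, $h$ and its gradient therefore vanish at every point $(b,\dots,b)$.

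Regard $h$ as a polynomial in three variables, with coefficients indexed by subsets of $\{1,2,3\}$. Then
$$\partial_1h(b,b,b)=h_1+(h_{12}+h_{13})b+h_{123}b^2\equiv0,$$
and likewise for the other two variables. These identities force all nonconstant coefficients to be zero, so $h=0$.

*Higher degrees.* These terms are present only if $\kappa>9$, and they come from graphs of excess 1. Write $f=b+g$ with $b=m/w$, so that $\mathbb Epg=0$. Let $\phi_g,\psi_g$ be $\phi,\psi$ computed from $g$. Then, for some polynomials $P_0,P_1,P_2$ in $(w,b)$,
$$P=P_0\,(\mathbb Ep^2-\mathbb Eq^2)+P_1\,(\mathbb Ep\phi_g-\mathbb Eq\psi_g)+P_2\,(\mathbb E\phi_g^2-\mathbb E\psi_g^2).$$

First take $W(u,v)=p(u)$ nonconstant, with any mean $w\in(\alpha,\beta)$. Then $q\equiv w$ and $\psi_g\equiv0$. Setting $g=0$ in (4) gives $P_0=0$. Choose $g_0$ with $\mathbb Epg_0=0$ and $\mathbb Ep^2g_0\ne0$. Taking $g=\varepsilon g_0$ for small $\varepsilon$ of both signs gives $P_1=0$.

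Finally, fix $k\in(8,\kappa-1)$ and take $g=\varepsilon f_*$. For $W=\sigma W_k$ with $\alpha<\sigma<\beta/(1+k)$, (3) shows that $P_2\le0$ on an open set of pairs $(w,b)$. The constant matrix $W\equiv w$ shows that $P_2\ge0$ there. Hence $P_2=0$, which proves the claim. □

**Theorem 2. (Sample Complexity Lower Bound)** *There are positive constants $c,\Delta_0,M_0$, depending only on $\alpha,\beta$, with the following property. If $D\ge2R$, $\Delta\le\Delta_0$ and $M^R\ge M_0$, then $N^*\ge cM^\theta$ in each of these cases:*

*(i) $\theta=R/2$, even if $\pi$ is a known constant.*

*(ii) $\theta=(3R-2)/4$, if $\kappa>1$.*

*(iii) $\theta=(3R-1)/4$, if $\kappa>9$.*

*(iv) $\theta=2R/3$, if $\kappa\ge10$.*

*(v) $\theta=3R/4$, if $\kappa\ge480$.*

*Proof.* Let $N\le cM^\theta$. In each case we show that an unbalanced cell graph occurs with probability $O(c^2)$, with an absolute implied constant. Proposition 2 then applies for small $c$.

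*Cases (i), (iv), (v).* Take $i=0$ and the table of Proposition 3 with $k=1,2,3$ respectively, so that $\theta=Rk/(k+1)$. Densities of a single table multiply over components. An unbalanced graph therefore contains a tree with $k+1$ edges or a cycle, where a double edge counts as a cycle. By (2), this has probability
$$O\Big(N^{k+1}M^{-Rk}+\sum_{j\ge2}(N/M^R)^j\Big)=O(c^2).$$

For $R=1$, cases (ii) and (iii) follow from (i). Otherwise take $i=R-1$.

*Case (ii).* Use Proposition 4. An unbalanced graph has at least four edges and positive excess, so it contains a four-edge subgraph of positive excess. By (2), this has probability $O(N^4M^{-(3R-2)})=O(c^4)$.

*Case (iii), $R\ge4$.* Use the second part of Proposition 4. A graph of excess at least 2 has a vertex of degree at least three or two vertices of degree at least two, and at most four edges witness this. An unbalanced graph therefore contains four edges with excess at least 2, or eight edges with excess 1. By (2), this has probability
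$$O\big(N^4M^{-(3R-1)}+N^8M^{-(7R-6)}\big)=O(c^4+c^8M^{4-R})=O(c^4).$$

*Case (iii), $R\in\{2,3\}$.* Let $\mu$ be the equal mixture of $(\alpha W_8,f_*)$ and $(\alpha W_8^\top,0)$. By (3), both tables have $w=2\alpha$, $m=0$, $\mathbb Ep\phi=\mathbb Eq\psi$ and $\mathbb E\phi^2=\mathbb E\psi^2$. Their values of $\mathbb Ep^2-\mathbb Eq^2$ are opposite. Thus $\mu$ balances every graph of excess at most 1.

An unbalanced graph contains $j\in\{2,3,4\}$ edges with excess at least 2. By (2), this has probability $O\big(\sum_jc^jM^{(3-R)(j-4)/4}\big)=O(c^2)$. □

### D. Comparison of the Bounds

Theorems 1 and 2 together give the following.

**Corollary 1. (Optimal Exponents)** *Fix $\alpha,\beta$ and $\Delta\le\Delta_0$. Let $D\ge2R$ and $M^R\ge M_0$. In each row of Table I, $N^*=\Omega(M^\theta)$ and $N^*=O(M^\theta\log\binom DR)$, with constants independent of $M,D,R$.*

| Logging policy | $\theta$ for $R=1$ | $\theta$ for $R=2$ | $\theta$ for $R\ge3$ |
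|---|---|---|---|
| Known | $1/2$ | $1$ | $R/2$ |
| Unknown, $1<\kappa<9$ | $1/2$ | $1$ | $(3R-2)/4$ |
| Unknown, $9<\kappa\le11$ (with $\kappa\ge10$ if $R\le2$) | $2/3$ | $4/3$ | $(3R-1)/4$ |
| Unknown, $\kappa\ge480$ | $3/4$ | $3/2$ | $3R/4$ |

TABLE I: Optimal exponent of $M$ for relevance discovery.

- **The threshold.** For fixed $R\ge2$ and $D$, crossing $\kappa=9$ costs a factor of order at least $M^{1/4}$. If propensities lie in $[\eta,1-\eta]$, the threshold is $\eta=0.1$.
- **Binary contexts.** For $M=2$ and any fixed $\kappa>1$, Theorem 2(ii) and Theorem 1 place $N^*$ between $\Omega(2^{3R/4})$ and $O(2^{3R/4}\log\binom DR)$. The exponent is $R/2$ if the propensity is known.
- **The gap of [1].** The gap $\Delta_{\rm CCT}$ is the range of $f$ minus the largest range of $\mathbb E[f\mid\boldsymbol x_T]$ over other $R$-sets $T$. For fixed $R$ and large $M$, the lower bounds persist when this gap is also required to exceed a small positive constant. Indeed, for each $\mu$ above, let $\rho=\max|f|$. Some table attains both $\pm\rho$, and every table has $|\mathbb Ef|\le\rho/2$. Thus both values $\pm\rho$ occur in the random problem with probability tending to one. By Hoeffding's inequality and a union bound, with probability tending to one, all $RM^{R-1}$ averages of $f$ along a single relevant coordinate lie in $[-2\rho/3,2\rho/3]$. On these events $\Delta_{\rm CCT}\ge2\rho/3$.

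## VI. Conclusions

For i.i.d. logs with uniform contexts, bounded propensities and a constant mean-square gap, the $M^R$ requirement of [1] for relevance discovery can be lowered to $M^{3R/4}$. This exponent cannot be improved for all overlap constants at once. Smaller exponents are possible under milder logging bias, and for $R\ge2$ the first jump in the range $\kappa>1$ occurs at exactly $\kappa=9$.

We have not determined the exponent at $\kappa=9$, for $9<\kappa<10$ when $R\le2$, or for $11<\kappa<480$. In the last range it lies between $\theta_2$ and $\theta_3$. We do not claim that the dependence on $\Delta$ and $D$ is optimal.

## References

[1] O. Atan, C. Tekin, J. Xu, and M. van der Schaar, "Discovering action-dependent relevance: Learning from logged data."

[2] L. Beretta, N. Harms, and C. Koch, "Feature selection and junta testing are statistically equivalent," in *SODA*, 2026, arXiv:2505.04604.

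[3] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing conditional independence of discrete distributions," in *STOC*, 2018, arXiv:1711.11560.

[4] M. Neykov, S. Balakrishnan, and L. Wasserman, "Minimax optimal conditional independence testing," *Annals of Statistics*, vol. 49, 2021.

[5] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, vol. 16, 1997.

[6] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118, 2024.

[7] P. Valiant, "Testing symmetric properties of distributions," *SIAM Journal on Computing*, vol. 40, 2011.

[8] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, vol. 62, 2016.

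[9] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.
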